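# 系数正则化在线分类算法收敛性的一个简短证明

Claude

*Autonomous unpublished manuscript*

摘要：本文给出田明党与盛宝怀关于系数正则化在线分类算法收敛定理的一个简短证明。将迭代写成权重减半的凸组合后，交叉项的期望非正，均方误差因而满足一个取最大值形式的递推不等式，收敛性随即得出。同一估计还给出收敛速度及铰链损失的学习率。

关键词：分类算法；在线学习；系数正则；收敛性

# A Short Convergence Proof for Coefficient Regularized Online Classification Algorithms

**Abstract:** Tian and Sheng proved that a bounded learning sequence of the coefficient regularized online classification algorithm converges in expectation whenever the step sizes tend to zero and have divergent sum. This paper gives a short proof of their theorem, for every convex loss and in mean square. The iteration is written as an average with half the usual weight. A difference of squares then shows that the cross term has nonpositive mean. Hence each step either contracts the mean square error or leaves it below a multiple of the step size, and no accumulated error has to be estimated. The same estimate gives their convergence rates with smaller numerical constants, and their learning rate for the hinge loss.

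**Key words:** Classification algorithm; online learning; coefficient regularization; convergence

## 0 Introduction

An online classification algorithm reads one example at a time and corrects its classifier after each one. Under coefficient regularization the classifier is the sign of a finite kernel expansion, and the penalty is the squared Euclidean norm of its coefficients. We recall the setting of Tian and Sheng [1].

Let $K$ be a Mercer kernel on a compact metric space $X$, and fix centres $\bar x_1,\dots,\bar x_m\in X$. For $\alpha\in R^m$ put

$$K_{\overline X}(x)=(K(x,\bar x_1),\dots,K(x,\bar x_m)),\qquad f_\alpha(x)=\langle\alpha,K_{\overline X}(x)\rangle .$$

The norm $\|\cdot\|$ is Euclidean, and $\kappa=\sup_{x\in X}\|K_{\overline X}(x)\|$ is finite. The examples $z_t=(x_t,y_t)$ are independent, with common law $\rho$ on $Z=X\times\{1,-1\}$. Given a convex loss $\phi:R\to R_+$ and $\lambda>0$, write

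$$\mathcal E(f)=\int_Z\phi(yf(x))\,d\rho,\qquad F(\alpha)=\mathcal E(f_\alpha)+\frac\lambda2\|\alpha\|^2,\qquad \alpha_\lambda=\arg\min_{\alpha\in R^m}F(\alpha). \tag{0.1}$$

Let $u_t=y_tK_{\overline X}(x_t)$, and let $\phi'_-$ be the left derivative of $\phi$. The algorithm with step sizes $\eta_t>0$ is

$$\alpha_1=0,\qquad \alpha_{t+1}=\alpha_t-\eta_t(g_t+\lambda\alpha_t),\qquad g_t=\phi'_-(\langle\alpha_t,u_t\rangle)\,u_t. \tag{0.2}$$

Its mean square error is denoted by $a_t=E\|\alpha_t-\alpha_\lambda\|^2$.

Following Ying and Zhou [2], Tian and Sheng prove convergence in three stages. They show that $F$ grows quadratically around $\alpha_\lambda$, by smoothing the loss and using weak compactness. They deduce a recursion

$$a_{t+1}\le(1-\lambda\eta_t)a_t+C\eta_t^2. \tag{0.3}$$

Finally they expand (0.3) into a sum of products and estimate it in pieces.

The shortest earlier route we know comes from stochastic optimization [3, 4]. It identifies the conditional mean of $g_t+\lambda\alpha_t$ as a subgradient of $F$, and obtains (0.3) from the subgradient inequality for strongly convex functions. A lemma on numerical sequences of the type due to Chung [5] (see [6, Section 2.2]) then controls the accumulated terms $C\eta_t^2$. Grimmer and Li [7] control them by a weighted sum arising from dual averaging. For smooth losses, Lei and Zhou [8] give step size conditions that are also necessary.

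The present proof needs neither subgradients of $F$, nor its quadratic growth, nor a lemma on sequences. It replaces the sum in (0.3) by a maximum, from which the limit can be read off.

The underlying geometry is classical: one averages two vectors that form an obtuse angle and drops the cross term. This is the argument of Blackwell's approachability theorem [9] (see [10] for weighted averages) and of Bruck's iteration for monotone operators [11]. Applied directly to (0.2), it averages with weight $\lambda\eta_t$, and the angle condition rests on the first order optimality condition at $\alpha_\lambda$. Our observation is that with weight $\lambda\eta_t/2$ the angle condition follows from $F(\alpha_\lambda)\le F(\alpha_t)$ and one tangent line of $\phi$. We have not found this arrangement in the literature, and we claim no novelty for its ingredients.

## 1 Results

The following statement contains the main theorem of [1] (Theorem 1 there).

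**Theorem 1.** Let $\phi:R\to R_+$ be convex, let $\lambda>0$, and suppose that

$$\lim_{t\to\infty}\eta_t=0,\qquad \sum_{t=1}^\infty\eta_t=\infty. \tag{1.1}$$

If the sequence $\{\alpha_t\}$ given by (0.2) is uniformly bounded, then as $T\to\infty$,

$$\big(E\|\alpha_{T+1}-\alpha_\lambda\|\big)^2\le E\|\alpha_{T+1}-\alpha_\lambda\|^2\to0. \tag{1.2}$$

In [1] the loss is also required to be differentiable at $0$ with $\phi'(0)<0$. This is not needed here. The step sizes need not be monotone or square summable.

The whole proof of Theorem 1 is in Section 3, which is independent of Section 2. Sections 2, 4 and 5 recover the boundedness criterion, the convergence rates and the hinge loss rate of [1]. The rates involve the following quantity.

**Definition 1.** The regularization error is $D(\lambda)=F(\alpha_\lambda)-\inf_f\mathcal E(f)$, where $f$ ranges over the measurable functions on $X$.

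In particular, $a_1=\|\alpha_\lambda\|^2\le 2D(\lambda)/\lambda$.

## 2 Bounding the Learning Sequence

The criterion in this section and its proof are those of [1, 2]. They are included to make the rates self-contained.

**Definition 2.** For $\phi$ differentiable at $0$, put $B=\kappa|\phi'(0)|/\lambda$ and

$$M(\lambda)=\sup_{0<|r|\le\kappa B}\frac{|\phi'_-(r)-\phi'(0)|}{|r|},\qquad \tilde C_\lambda=4\kappa^2\sup_{|r|\le\kappa B}|\phi'_-(r)|^2,$$

with $M(\lambda)=0$ if $\kappa B=0$.

**Theorem 2.** If $\eta_t(M(\lambda)\kappa^2+\lambda)\le1$ for all $t$, then $\|\alpha_t\|\le B$ and $\|g_t+\lambda\alpha_t\|^2\le\tilde C_\lambda$ for all $t$.

**Proof.** Suppose $\|\alpha_t\|\le B$, as is true for $t=1$. Since $\phi'_-$ is nondecreasing, $\phi'_-(\langle\alpha_t,u_t\rangle)=\phi'(0)+q\langle\alpha_t,u_t\rangle$ for some $q\in[0,M(\lambda)]$. Thus

$$\alpha_{t+1}=\big[(1-\lambda\eta_t)I-\eta_tq\,u_tu_t^{\top}\big]\alpha_t-\eta_t\phi'(0)u_t .$$

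The matrix is symmetric with eigenvalues in $[0,1-\lambda\eta_t]$, so $\|\alpha_{t+1}\|\le(1-\lambda\eta_t)B+\lambda\eta_tB=B$. The second bound follows because $\|g_t\|$ and $\lambda\|\alpha_t\|$ are both at most $\tilde C_\lambda^{1/2}/2$. ∎

**Remark 1.** In [1] these constants are printed with $k=\sup_{x,x'}\sqrt{K(x,x')}$ in place of $\kappa$, although the proofs there use $\|K_{\overline X}(x)\|\le k$. The replacement is necessary. Take $K(x,x')=2^{-(x-x')^2}$ on $[0,1]$, the hinge loss, and $\lambda=\eta_1=1$. The printed bound would be $\|\alpha_2\|\le1$, whereas $\|\alpha_2\|=\|u_1\|\ge\sqrt m/2$. Theorem 1 is unaffected.

## 3 General Convergence Results

Put

$$\gamma_t=\frac{\lambda\eta_t}2,\qquad \xi_t=-(\alpha_t+\alpha_\lambda)-\frac2\lambda g_t .$$

Then (0.2) reads

$$\alpha_{t+1}-\alpha_\lambda=(1-\gamma_t)(\alpha_t-\alpha_\lambda)+\gamma_t\xi_t. \tag{3.1}$$

Assume that $\{\alpha_t\}$ is uniformly bounded. Then so is $\{g_t\}$, because $\|u_t\|\le\kappa$ and $\phi'_-$ is monotone. Hence $\sigma^2=\sup_tE\|\xi_t\|^2$ is finite.

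**Lemma 1.** For every $t$ we have $E\langle\alpha_t-\alpha_\lambda,\xi_t\rangle\le0$. If $\gamma_t\le1$, then

$$a_{t+1}\le(1-\gamma_t)^2a_t+\gamma_t^2\sigma^2\le\max\{(1-\gamma_t)a_t,\ \gamma_t\sigma^2\}. \tag{3.2}$$

**Proof.** By the difference of squares and the inequality $\phi'_-(r)(r'-r)\le\phi(r')-\phi(r)$,

$$\begin{aligned}\langle\alpha_t-\alpha_\lambda,\xi_t\rangle&=\|\alpha_\lambda\|^2-\|\alpha_t\|^2+\frac2\lambda\langle g_t,\alpha_\lambda-\alpha_t\rangle\\&\le\|\alpha_\lambda\|^2-\|\alpha_t\|^2+\frac2\lambda\big[\phi(\langle\alpha_\lambda,u_t\rangle)-\phi(\langle\alpha_t,u_t\rangle)\big].\end{aligned}$$

Since $z_t$ is independent of $\alpha_t$, the last line has mean $\frac2\lambda E[F(\alpha_\lambda)-F(\alpha_t)]\le0$.

Now square (3.1), take expectations and drop the cross term. This gives the first inequality in (3.2). The second holds because the middle expression is the average of $(1-\gamma_t)a_t$ and $\gamma_t\sigma^2$ with weights $1-\gamma_t$ and $\gamma_t$. ∎

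**Proof of Theorem 1.** Given $0<\varepsilon<1$, choose $s$ such that $\gamma_t\le\varepsilon$ for all $t\ge s$. By (3.2), for $T\ge s$,

$$a_{T+1}\le\max\Big\{a_s\prod_{t=s}^T(1-\gamma_t),\ \varepsilon\sigma^2\Big\}.$$

The product tends to $0$ because $\sum\gamma_t=\infty$. As $\varepsilon$ is arbitrary, $a_{T+1}\to0$. The inequality in (1.2) is the Schwarz inequality. ∎

**Remark 2.** The notation of [1] also allows the centres to be the first $m$ sample inputs. Theorem 1 holds in that reading too. For $t>m$ the example $z_t$ is independent of the centres and of $\alpha_t$ jointly, so Lemma 1 applies and we take $s>m$. The constant $\sigma$ stays finite, since $\kappa\le\sqrt m\,k^2$ and $\|\alpha_\lambda\|^2\le2\phi(0)/\lambda$ for all centres.

**Remark 3.** The quadratic growth inequality [1, Theorem 2] was not used. For completeness we recall its textbook proof. For $0<h<1$, convexity of $\phi$ gives

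$$F(\alpha_\lambda)\le F((1-h)\alpha_\lambda+h\alpha)\le(1-h)F(\alpha_\lambda)+hF(\alpha)-\frac\lambda2h(1-h)\|\alpha-\alpha_\lambda\|^2 .$$

Subtract $F(\alpha_\lambda)$, divide by $h$ and let $h\to0$ to get $\frac\lambda2\|\alpha-\alpha_\lambda\|^2\le F(\alpha)-F(\alpha_\lambda)$.

## 4 Convergence Rates

Halving the weight loses nothing in the rates of [1], because the factor $1-\gamma_t$ is squared in (3.2). The two devices used below, splitting at $T/2$ and subtracting a constant, are standard; see [12] and [13, Lemma 2.5].

**Theorem 3.** Let $\eta_t=1/(\mu t^\theta)$ with $0<\theta\le1$ and $\mu\ge\lambda$. Suppose that $\{\alpha_t\}$ is uniformly bounded and that $E\|g_t+\lambda\alpha_t\|^2\le C$ for all $t$.

(1) If $\theta<1$, then

$$a_{T+1}\le\Big(\frac{2D(\lambda)}\lambda+\frac{C\,T^{1-\theta}}{(1-\theta)2^{1-\theta}\mu^2}\Big)\exp\Big\{-\frac{(1-2^{\theta-1})\lambda}{(1-\theta)\mu}T^{1-\theta}\Big\}+\frac{4C}{\lambda\mu T^\theta}. \tag{4.1}$$

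(2) If $\theta=1$ and $\mu>\lambda$, then

$$a_{T+1}\le\Big(\frac{2D(\lambda)}\lambda+\frac{4C}{\mu(\mu-\lambda)}\Big)T^{-\lambda/\mu}. \tag{4.2}$$

By Theorem 2, the hypotheses hold with $C=\tilde C_\lambda$ whenever $\mu\ge M(\lambda)\kappa^2+\lambda$. This gives Theorem 4 of [1], read as in Remark 1, with its constants $9,19,9$ replaced by $1,4,4$.

**Proof.** We have $\xi_t-(\alpha_t-\alpha_\lambda)=-\frac2\lambda(g_t+\lambda\alpha_t)$. Squaring this and using the first assertion of Lemma 1 gives $\sigma^2\le4C/\lambda^2$. Since $\gamma_t\le1/2$, inequality (3.2) yields

$$a_{t+1}\le(1-\gamma_t)^2a_t+C\eta_t^2\le e^{-\lambda\eta_t}a_t+C\eta_t^2. \tag{4.3}$$

(1) Let $s=\lceil T/2\rceil$ and $c=4C/(\lambda\mu T^\theta)$. For $t\ge s$ we have $C\eta_t^2\le\gamma_tc\le(1-(1-\gamma_t)^2)c$, so $a_{t+1}-c\le(1-\gamma_t)^2(a_t-c)$. Therefore

$$a_{T+1}\le a_s\exp\Big\{-\frac\lambda\mu\sum_{t=s}^Tt^{-\theta}\Big\}+c .$$

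Now (4.1) follows from the two estimates

$$a_s\le a_1+C\sum_{t<s}\eta_t^2\le a_1+\frac C{\mu^2}\int_0^{T/2}r^{-\theta}dr,\qquad \sum_{t=s}^Tt^{-\theta}\ge\int_{(T+1)/2}^{T+1}r^{-\theta}dr\ge\frac{1-2^{\theta-1}}{1-\theta}T^{1-\theta}.$$

(2) Let $\nu=\lambda/\mu<1$. Since $e^{-\nu/t}\le(t/(t+1))^\nu$ and $(t+1)^\nu\le2t^\nu$, inequality (4.3) gives

$$(t+1)^\nu a_{t+1}\le t^\nu a_t+2C\mu^{-2}t^{\nu-2}.$$

Sum over $1\le t\le T$ and use $\sum_{t\ge1}t^{\nu-2}\le1+\frac1{1-\nu}\le\frac2{1-\nu}$. ∎

## 5 Error Bounds and Learning Rates

For a classifier $h$ let $\mathcal R(h)=\mathrm{Prob}\{h(x)\ne y\}$, and let $f_c$ be the Bayes rule. In this section $\phi(r)=(1-r)_+$. Zhang [14] proved that for this loss $f_c$ minimizes $\mathcal E$ among measurable functions, and that every measurable $f$ satisfies

$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\mathcal E(f)-\mathcal E(f_c). \tag{5.1}$$

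Corollary 3 of [1] now follows by the error decomposition used there.

**Corollary 1.** Suppose that $\inf_{\alpha\in R^m}\{\|f_\alpha-f_c\|_{L^1_{\rho_X}}+\lambda\|\alpha\|^2\}=O(\lambda^\beta)$ for some $0<\beta\le1$. Given $0<\varepsilon<\frac\beta{2(\beta+1)}$, put

$$\tau=\frac1{2(\beta+1)}-\frac\varepsilon\beta,\qquad \theta=(2\beta+1)\tau,\qquad \lambda=T^{-\tau},\qquad \eta_t=\frac{t^{-\theta}}{2+k^2}.$$

Then

$$E\big(\mathcal R(\operatorname{sgn}f_{\alpha_{T+1}})-\mathcal R(f_c)\big)=O\big(T^{\varepsilon-\frac\beta{2(\beta+1)}}\big).$$

**Proof.** Here $\|g_t\|\le\kappa$ and $\lambda\eta_t\le1$, so (0.2) gives $\|\alpha_t\|\le\kappa/\lambda$ by induction. Thus Theorem 3 applies with $C=4\kappa^2$ and $\mu=2+k^2$. The hinge loss is $1$-Lipschitz, so $D(\lambda)=O(\lambda^\beta)=O(T^{-\beta\tau})$.

Since $\theta+\tau<1$, the first term of (4.1) decays faster than any power of $T$. Hence $a_{T+1}=O(T^{\tau-\theta})=O(T^{-2\beta\tau})$. By (5.1), the expected excess misclassification error is at most

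$$E\big(\mathcal E(f_{\alpha_{T+1}})-\mathcal E(f_{\alpha_\lambda})\big)+D(\lambda)\le\kappa\sqrt{a_{T+1}}+D(\lambda)=O(T^{-\beta\tau}),$$

which is the stated rate. ∎

## 6 Conclusion

The convergence theorem of Tian and Sheng follows from the identity (3.1), one tangent line of the loss, and the minimality of $\alpha_\lambda$. Compared with [1, 2], this removes the smoothing, the compactness argument, the quadratic growth theorem and the sums of products. The standard argument of stochastic optimization is already short and draws on the same convexity, so the saving there is smaller. Its strong convexity step becomes a difference of squares, and its lemma on sequences becomes the fact that an average of two numbers is at most the larger one.
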